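# A Short Proof that Pseudo-Small Sets of Irreducible Aperiodic Markov Chains are Small

Claude

*Autonomous unpublished manuscript*

Roberts and Rosenthal proved that every pseudo-small set of a $\phi$-irreducible, aperiodic Markov chain on a countably generated state space is small. Their argument rests on the existence theorem for small sets and on the theory of petite sets. We give a short proof from basic measure theory which uses neither, and which does not need the state space to be countably generated. The main step is to consider pairs of states joined by a transition density in both directions. A single rectangle mostly filled by such pairs yields a minorisation.

**Keywords.** Small set, pseudo-small set, minorisation condition, irreducibility, aperiodicity.

## 1. Introduction.

A set of states of a Markov chain is *small* if the laws of the chain at some fixed time, started from the various points of the set, all dominate one non-zero measure. It is *pseudo-small* if every two of these laws overlap by at least a fixed amount. The second property is enough to couple two copies of the chain, while the first is what regeneration requires.

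Roberts and Rosenthal (2001, Theorem 12) showed that the two properties are equivalent for $\phi$-irreducible, aperiodic chains on countably generated spaces. (See also Douc et al., 2018, Chapter 18, where pseudo-small sets are called Doeblin sets.) Their deduction is brief, but it starts from three results in Meyn and Tweedie (1993, Propositions 5.2.4 and 5.5.5, and Theorem 5.5.7): the state space is a countable union of small sets, finite unions of petite sets are petite, and petite sets are small.

Most of the work lies in those results. They depend on the *existence theorem* for small sets (Jain and Jamison, 1967; Orey, 1971). In its usual proof (cf. Nummelin, 1984, Chapter 2; Meyn and Tweedie, 1993, Section 5.2), one constructs jointly measurable densities valid at every starting point, and adjusts them to satisfy a Chapman–Kolmogorov inequality everywhere. One then applies a differentiation theorem along refining partitions, to find two rectangles which share a side and on most of which the densities are bounded below. The passage from petite to small further uses the arithmetic of the times at which a small set is minorised.

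The proof given here uses none of these steps. Irreducibility implies that almost every pair $(x,y)$ is joined by a density both from $x$ to $y$ and from $y$ to $x$. A trip out and back can therefore use the *same* rectangle twice, and one suitable rectangle comes straight from the definition of product measure. Moreover, pseudo-smallness lets us work with initial measures dominated by one fixed measure, so densities are needed only almost everywhere. The ordinary Radon–Nikodym theorem provides these, and countable generation plays no part.

Several ingredients are borrowed. The comparison with one reference point $x_0$ in our last step is the idea of Lemma 11 of Roberts and Rosenthal (2001). Their Proposition 13 and Theorem 14 use out-and-back trips for *reversible* chains. The positivity of the summed densities, and the use of two large sections which must overlap, belong to the classical existence proof (see also Doob, 1953, Chapter V; Harris, 1956; Kendall and Montana, 2002). Densities defined only almost everywhere are standard in the operator theory of Foguel (1969). In recent related work, Forré (2026) proves convergence theorems on general measurable spaces without using small sets, assuming a stationary distribution and conditions on the densities and singular parts of the iterates. What we have not seen elsewhere is the one-rectangle argument for non-reversible chains, and the resulting theorem on arbitrary measurable spaces.

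Section 2 fixes terminology. Section 3 contains two preparatory lemmas, and Section 4 contains the rectangle argument and the theorem (Theorem 4). Section 5, which is not needed for the theorem, gives two by-products.

## 2. Definitions.

Throughout, $P$ is a Markov transition kernel on an arbitrary measurable space $(\mathcal X,\mathcal F)$, and $\mathbf N=\{1,2,\ldots\}$. For a measure $\alpha$ we write $\alpha P^n(\cdot)=\int\alpha(dx)P^n(x,\cdot)$. For $G\subseteq\mathcal X\times\mathcal X$ we write $G_x=\{y;\ (x,y)\in G\}$.

**Definition.** Let $n_0\in\mathbf N$ and $\epsilon>0$. Given a probability measure $\nu$, we call $S\subseteq\mathcal X$ *$(n_0,\epsilon,\nu)$-small* if $P^{n_0}(x,\cdot)\ge\epsilon\nu$ for every $x\in S$. We call $S$ *$(n_0,\epsilon)$-pseudo-small* if each pair $x,y\in S$ has a probability measure $\nu_{xy}$ with

$$P^{n_0}(x,\cdot)\ \ge\ \epsilon\nu_{xy}\qquad\text{and}\qquad P^{n_0}(y,\cdot)\ \ge\ \epsilon\nu_{xy}\,.$$

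A set is *small*, or *pseudo-small*, if it is so for some choice of the parameters.

**Definition.** For a non-zero measure $\phi$, the chain is *$\phi$-irreducible* if, whenever $x\in\mathcal X$ and $\phi(A)>0$, we have $P^n(x,A)>0$ for some $n\in\mathbf N$. It is *aperiodic* if for no $q\ge2$ are there disjoint non-empty measurable sets $\mathcal X_0,\ldots,\mathcal X_{q-1}$ with $P(x,\mathcal X_{i+1\bmod q})=1$ for all $i$ and all $x\in\mathcal X_i$.

Only the null sets of $\phi$ matter, so we always take $\phi$ to be a probability measure. (This is possible even if $\phi$ is not assumed $\sigma$-finite. Fix a state $x$, put $K=\sum_n2^{-n}P^n(x,\cdot)$, and choose a $\phi$-null set $Z$ with $K(Z)$ maximal. Then the finite measure $K(\cdot\setminus Z)$ has the same null sets as $\phi$.)

Our tools are the Lebesgue–Radon–Nikodym theorem, Fubini's theorem for measures and kernels, and the formula by which product measure is constructed: for $E\in\mathcal F\otimes\mathcal F$,

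$$(\phi\times\phi)(E)\ =\ \inf\Big\{\sum_{i=1}^\infty\phi(A_i)\phi(B_i)\,;\ \ A_i,B_i\in\mathcal F,\ \ E\subseteq\bigcup_{i=1}^\infty A_i\times B_i\Big\}\,. \tag{1}$$

## 3. Skeletons and densities.

Aperiodicity enters only through the following lemma. The statement is well known (cf. Meyn and Tweedie, 1993, Section 5.4); we prove it without small sets.

**Lemma 1.** *If $P$ is $\phi$-irreducible and aperiodic, then $P^d$ is $\phi$-irreducible for every $d\in\mathbf N$.*

**Proof.** Fix $A$ with $\phi(A)>0$, and consider the non-empty sets of residues

$$R(x)\ =\ \{n\bmod d\,;\ n\in\mathbf N,\ P^n(x,A)>0\}\ \subseteq\ \mathbf Z/d\mathbf Z\,.$$

If $P^{n+1}(x,A)=0$, then $P^n(y,A)=0$ for $P(x,\cdot)$-a.e. $y$. Hence $R(y)\subseteq R(x)-1$ for $P(x,\cdot)$-a.e. $y$.

Let $R_0$ be a value of $R$ with the fewest elements, and define the measurable sets $\mathcal X_i=\{x;\ R(x)=R_0-i\}$. For $x\in\mathcal X_i$, minimality turns the inclusion above into an equality, so $P(x,\mathcal X_{i+1})=1$. In particular, every $\mathcal X_i$ is non-empty. If $q\in\mathbf N$ is least with $R_0-q=R_0$, then $\mathcal X_0,\ldots,\mathcal X_{q-1}$ are disjoint and $\mathcal X_q=\mathcal X_0$. Aperiodicity forces $q=1$, so $R_0$ contains every residue. By minimality so does each $R(x)$, and in particular $0\in R(x)$. ∎

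Now let $m$ be any finite measure with $m\ge\phi$. On $\mathcal X\times\mathcal X$, take the Lebesgue decomposition

$$m(dx)\,P^n(x,dy)\ =\ p_n(x,y)\,m(dx)\,\phi(dy)\ +\ \sigma_n(dx,dy)\,, \tag{2}$$

where $p_n\ge0$ is measurable and $\sigma_n$ is singular with respect to $m\times\phi$. For a finite measure $\alpha\ll m$, multiplying (2) by $\frac{d\alpha}{dm}(x)$ and integrating over $x$ gives

$$\alpha P^n(dy)\ \ge\ \Big[\int\alpha(dx)\,p_n(x,y)\Big]\,\phi(dy)\,. \tag{3}$$

**Lemma 2.** *If $P^d$ is $\phi$-irreducible, then $\sum_{n\ge1}p_{nd}>0$ almost everywhere with respect to $m\times\phi$.*

**Proof.** From the set where the sum vanishes, delete an $(m\times\phi)$-null set carrying all the $\sigma_n$, and call the remainder $Z$. By (2), $\int m(dx)P^{nd}(x,Z_x)=0$ for every $n$. Thus, for $m$-a.e. $x$, we have $P^{nd}(x,Z_x)=0$ for all $n$, and irreducibility gives $\phi(Z_x)=0$. Hence $(m\times\phi)(Z)=0$. ∎

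## 4. From pseudo-small to small.

The next lemma takes the place of the existence theorem for small sets.

**Lemma 3.** *Let $P$ be $\phi$-irreducible. Then there are $d\in\mathbf N$, $c\in(0,1]$, and a set $C$ with $\phi(C)>0$ such that, with $\nu=\phi(\cdot\cap C)/\phi(C)$,*

$$\alpha P^{jd}\ \ge\ c^j\,\alpha(C)\,\nu \tag{4}$$

*for all $j\in\mathbf N$ and all finite measures $\alpha\ll\phi$.*

**Proof.** By Lemma 2 applied to $P$ itself, for $(\phi\times\phi)$-a.e. $(x,y)$ both $\sum_kp_k(x,y)$ and $\sum_\ell p_\ell(y,x)$ are positive. So, for some $k,\ell\in\mathbf N$ and $\delta>0$, the set

$$E\ =\ \{(x,y)\,;\ p_k(x,y)\ge\delta\ \text{ and }\ p_\ell(y,x)\ge\delta\}$$

has positive $(\phi\times\phi)$-measure. By (1), we can cover $E$ by rectangles of total measure less than $\frac32(\phi\times\phi)(E)$. Then $E$ fills more than two thirds of at least one of them, say $A\times B$. Hence $\phi(B)>0$, and by Fubini's theorem the set

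$$C\ =\ \{x\in A\,;\ \phi(E_x\cap B)>\tfrac23\phi(B)\}$$

has $\phi(C)>0$. For any $x,z\in C$, the sections $E_x$ and $E_z$ share at least a third of $B$, so

$$\int p_k(x,y)\,p_\ell(y,z)\,\phi(dy)\ \ge\ \delta^2\,\phi(E_x\cap E_z)\ \ge\ \tfrac13\delta^2\phi(B)\,.$$

Put $d=k+\ell$ and $c=\frac13\delta^2\phi(B)\phi(C)$. Two applications of (3) give

$$\alpha P^d(dz)\ \ge\ \Big[\iint\alpha(dx)\,p_k(x,y)\,p_\ell(y,z)\,\phi(dy)\Big]\,\phi(dz)\ \ge\ c\,\alpha(C)\,\nu(dz)\,,$$

which is (4) for $j=1$. In particular $\nu P^d\ge c\nu$. This shows that $c\le1$, and gives (4) for all $j$ by induction. ∎

It remains to steer the mass shared by two starting points into $C$, and to let it wait there until a common time.

**Theorem 4.** *For a $\phi$-irreducible, aperiodic Markov chain on any measurable space, every pseudo-small set is small (with possibly different values of $n_0$ and $\epsilon$).*

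**Proof.** Let $S$ be non-empty and $(n_0,\epsilon)$-pseudo-small. Fix $x_0\in S$, put $\mu=P^{n_0}(x_0,\cdot)$, and define the $p_n$ by (2) with $m=\phi+\mu$. Take $d,c,C,\nu$ from Lemma 3, and let

$$h_N(y)\ =\ \sum_{n=1}^N\int_Cp_{nd}(y,z)\,\phi(dz)\,.$$

By Lemmas 1 and 2, $h_N(y)$ increases to a non-zero limit for $\mu$-a.e. $y$. We may therefore fix $N$ with $\mu\{h_N<1/N\}\le\epsilon/2$.

Let $x\in S$. The measure $\beta=\epsilon\nu_{x_0x}$ has mass $\epsilon$ and satisfies $\beta\le\mu$, so $\int h_N\,d\beta\ge\epsilon/(2N)$. Hence, for some $n\in\{1,\ldots,N\}$, the measure

$$\alpha(dz)\ =\ \Big[\int\beta(dy)\,p_{nd}(y,z)\Big]\,\phi(dz)$$

has $\alpha(C)\ge\epsilon/(2N^2)$. Since also $\beta\le P^{n_0}(x,\cdot)$, inequality (3) gives $\alpha\le\beta P^{nd}\le P^{n_0+nd}(x,\cdot)$. Applying (4) with $j=N+1-n$, we obtain

$$P^{n_0+(N+1)d}(x,\cdot)\ \ge\ \alpha P^{(N+1-n)d}\ \ge\ \frac{c^N\epsilon}{2N^2}\,\nu\,.$$

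Neither the time on the left nor the measure on the right depends on $x$, so $S$ is small. ∎

**Remark.** Like the original theorem, this result is qualitative. The numbers $d$, $c$ and $N$ depend on the chain, and we do not bound them in terms of $n_0$ and $\epsilon$.

## 5. Two by-products.

Lemma 3 did not use aperiodicity, and the classical existence theorem follows from it by discarding a null set.

**Corollary 5.** *(Jain and Jamison, 1967; Orey, 1971) If $P$ is $\phi$-irreducible and $\mathcal F$ is countably generated, then there is a measurable small set of positive $\phi$-measure.*

**Proof.** Take $d,c,C,\nu$ from Lemma 3. For $G\in\mathcal F$, let $F_G=\{x\in C;\ P^d(x,G)<c\nu(G)\}$. Taking $j=1$ and $\alpha=\phi(\cdot\cap F_G)$ in (4) shows that $\phi(F_G)=0$. Remove from $C$ the sets $F_G$, for $G$ in a countable algebra generating $\mathcal F$. At each remaining point $x$, the inequality $P^d(x,G)\ge c\nu(G)$ holds on this algebra, and hence on $\mathcal F$ by the monotone class theorem. ∎

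Roberts and Rosenthal (2001, Lemma 17 and Theorem 18) also treated the case in which $\mathcal X$ itself is pseudo-small. They showed that a countable chain of this kind with a recurrent state is $\phi$-irreducible and has $\mathcal X$ small, and they conjectured the same for general chains. On countably generated spaces, this follows from the contraction argument of Dobrushin (1956) together with Theorem 16.0.2 of Meyn and Tweedie (1993). Combining the same contraction argument with Theorem 4 covers all spaces.

**Corollary 6.** *Let $P$ be a Markov kernel on any measurable space, and suppose that $\mathcal X$ is pseudo-small. Then $P$ is aperiodic and $\pi$-irreducible for some probability measure $\pi$, and $\mathcal X$ is small.*

**Proof.** Let $\mathcal X$ be $(n_0,\epsilon)$-pseudo-small. Subtracting $\epsilon\nu_{xy}$ from $P^{n_0}(x,\cdot)$ and from $P^{n_0}(y,\cdot)$ leaves two measures of mass $1-\epsilon$. So, for bounded measurable $f$,

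$$P^{n_0}f(x)-P^{n_0}f(y)\ \le\ (1-\epsilon)(\sup f-\inf f)\,.$$

The nested intervals $[\inf_xP^n(x,A),\ \sup_xP^n(x,A)]$ therefore have lengths at most $(1-\epsilon)^{\lfloor n/n_0\rfloor}$. Thus $P^n(x,A)$ converges to a limit $\pi(A)$, uniformly in $x$ and $A$, and by uniformity $\pi$ is a probability measure.

This convergence makes the chain $\pi$-irreducible. It also makes it aperiodic, since for $x$ in a cyclic class $\mathcal X_0$ the sequence $P^n(x,\mathcal X_0)$ would take each of the values $0$ and $1$ infinitely often. Theorem 4 now applies with $S=\mathcal X$. ∎
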